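# Sharp Rank Thresholds for Polynomial Group Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hendi, Persson and Larfors proved that a polynomial group convolutional neural network (PGCNN) over a finite group $G$ has the expected dimension and is identifiable at general filters. General filters are invertible, and we ask how much rank they may lose. For the Kronecker parametrization at every depth, and for the Hadamard parametrization at depth two, *every* tuple of filters of rank greater than $c_r|G|$ is identifiable and has a Jacobian of maximal rank. Here $r$ is the activation degree, $c_2=3/4$, $c_3=2/3$ and $c_r=1/2$ for $r\ge4$.

For the Hadamard parametrization at arbitrary depth, we prove an exact dimension formula for band-limited filters over any compact group. For finite groups it gives the expected dimension whenever the band has dimension greater than $3|G|/(r+2)$. We also determine the general fiber for abelian groups, for quadratic activations and for large bands. Alias-free networks show that neither threshold can be lowered.

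## 1 Introduction

Group convolutional networks [CW] encode a symmetry of the data by sharing weights along the orbits of a group. When the activation is a power $x\mapsto x^r$, the functions computed by an architecture form a constructible set, its *neuromanifold*, which can be studied with algebraic geometry [MSMTK]. The dimension of this set counts the effective parameters. The fibers of its parametrization say which weights can be recovered from the function.

Hendi, Persson and Larfors [HPL] carried out this study for a finite group $G$ of order $n$. They introduced a Hadamard parametrization $\Phi$, which is the network function, and a Kronecker parametrization $\varphi$, through which $\Phi$ factors. For both maps, at a general tuple of $L$ filters, the Jacobian has rank $L(n-1)+1$ and the fiber consists of rescalings and translations.

These theorems do not cover singular filters, which matter for two reasons. First, spectral architectures such as spherical CNNs [CGKW] and Fourier neural operators [LKA+] discard frequencies, so their filters are singular by design. Second, [HPL, §5] reports experiments in which the Jacobian lost rank whenever a layer did. If that always happened, the Jacobian theorem could not be extended to any singular filter.

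We show that a fixed fraction of the rank can be lost in all layers at once, and we construct examples that determine this fraction. Put
$$\kappa(n,r):=\max_{m\mid n,\ m\ge2}\ \frac nm\left\lfloor\frac{2m+r-1}{r+1}\right\rfloor .$$
Then $\kappa(n,r)\le c_rn$, with $c_r$ as in the abstract. Equality holds when $r=2$ and $4\mid n$, when $r=3$ and $3\mid n$, and when $r\ge4$ and $n$ is even.

**Our contribution.**

1. If every filter has rank greater than $\kappa(n,r)$, then the fiber of $\varphi$ is trivial and its Jacobian has maximal rank. No generality is assumed. The same holds for $\Phi$ at depth two; see Theorem 4.1.

2. For every $n$, $r$ and $L$, there are filters over $\mathbb Z_n$ of rank exactly $\kappa(n,r)$ at which both conclusions fail for both maps; see Theorem 4.2. Hence $\kappa(n,r)$ is the exact threshold for the class of groups of order $n$.

3. For filters in a band of dimension $k$ over a compact group, the neuromanifold of $\Phi$ has dimension
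$$L(k-1)+1-(L-1)\dim\Gamma,$$
where $\Gamma$ is the symmetry group of one truncated activation; see Theorem 4.4. The general fiber is one orbit of $\Gamma^{L-1}$ if $G$ is abelian, if $r=2$, or if $G$ is finite and $2k\ge n+3$; see Theorem 4.7.

4. For finite $G$, the group $\Gamma$ consists of translations whenever $k>3n/(r+2)$, and this constant is optimal for every $r$; see Theorem 4.10. The case $k=n$ of items 3 and 4 gives new proofs of the dimension and fiber theorems of [HPL] for $\Phi$.

Bands are required to be closed under complex conjugation. Example 4.11 shows that, without this condition, the dimension can stay bounded as the depth grows, even though depth two is identifiable.

The two positive results have different scope. For $\Phi$ with $L\ge3$, we treat general filters in a band and compare them with filters in the same band. We do not prove item 1 for $\Phi$ at these depths.

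**Related works.** Kileel et al. [KTB] related the expressivity of polynomial networks to the dimension of their neuromanifolds. Finkel et al. [FRWY] obtained the expected dimension for large activation degree. Shahverdi et al. [SMK] treated non-periodic convolutional networks, and Dahlgren et al. [DMK] treated residual networks.

Apart from [HPL], the closest work is that of Usevich et al. [UBDC]. They reduce finite identifiability of a general fully connected network to its two-layer blocks, and then apply Kruskal's theorem [Kru]. Theorems 4.4 and 4.7 are reductions of this kind under weight sharing, and the second is global. Example 4.11 shows that such a reduction is not automatic.

Kruskal's theorem is too weak for our thresholds, since a filter of rank $(1-1/m)n$ can have Kruskal rank $m-1$. We use its generalization by Lovitz and Petrov [LP], which Sivan [Siv] has made algorithmic. We reduce its hypotheses to subgroups by the atom argument of Hamidoune [Ham].

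Our examples apply Orszag's de-aliasing rule [Ors] on a cyclic subgroup. Michaeli et al. [MMS] used polynomial activations to avoid aliasing and obtain invariance under fractional shifts. Derksen [Der] proved the analogous sharpness statement for Kruskal's inequality.

Two ideas in the deep case have precedents. Fefferman [Fef] separated the layers of a network by their singularities, and Chiantini and Ciliberto [CC] studied uniqueness by comparing tangent spaces.

**Notation.** We work over $\mathbb C$, with $n,r,L\ge2$ except in the base cases of inductions. A statement holds *generally* if it holds on a dense Zariski open set. The identity of $G$ is $e$, and a dot denotes a derivative with respect to the filters.

## 2 Preliminaries on tensor decompositions

In this section we recall a uniqueness criterion, prove its infinitesimal version, and simplify it for decompositions indexed by a group.

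### 2.1 Uniqueness and tangent spaces

Let $x_a=x_{a,1}\otimes\dots\otimes x_{a,N}$, for $a\in I$, be nonzero product tensors, where $N\ge3$ and $2\le|I|<\infty$. Write $d_j(S)=\dim\operatorname{span}\{x_{a,j}:a\in S\}$, and consider the condition
$$\sum_{j=1}^N\bigl(d_j(S)-1\bigr)\ge2|S|-1\quad\text{for all }S\subset I\text{ with }|S|\ge2.\tag{LP}$$

**Theorem 2.1** ([LP, Theorem 2]). *Under (LP), every expression of $\sum_ax_a$ as a sum of at most $|I|$ nonzero product tensors has the terms $x_a$, up to order.*

**Theorem 2.2** (matroid partition [EF]). *Let $M_1,\dots,M_N$ be matroids on a finite set $E$. Then $E$ has a partition into sets $E_j$ independent in $M_j$ if and only if $|T|\le\sum_j\operatorname{rank}_{M_j}(T)$ for all $T\subset E$.*

**Lemma 2.3.** *Assume (LP). If*
$$\sum_a\sum_jx_{a,1}\otimes\dots\otimes\dot x_{a,j}\otimes\dots\otimes x_{a,N}=0,$$
*then $\dot x_{a,j}\in\mathbb Cx_{a,j}$ for all $a$ and $j$.*

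*Proof.* Suppose that $\dot x_{a,1}\notin\mathbb Cx_{a,1}$. Let $E$ consist of two copies of each $b\ne a$ and one further element $\star$. Define $M_j$ by representing each copy of $b$ by $x_{b,j}$ modulo $x_{a,j}$. Represent $\star$ by the class of $\dot x_{a,1}$ if $j=1$, and by zero otherwise.

If $T\subset E$ involves a nonempty set $B$ of indices, then
$$|T|\le2|B|+1\le\sum_j\bigl(d_j(B\cup\{a\})-1\bigr)\le\sum_j\operatorname{rank}_{M_j}(T).$$
The set $\{\star\}$ also satisfies the inequality of Theorem 2.2. So we get a partition, necessarily with $\star\in E_1$.

By independence, there are linear forms $\lambda_j$ that vanish on $x_{b,j}$ for $b\in E_j$ and satisfy
$$\lambda_1(x_{a,1})=0,\qquad\lambda_1(\dot x_{a,1})=1,\qquad\lambda_j(x_{a,j})=1\quad(j>1).$$
The two copies of $b$ lie in different parts, so $\lambda_1\otimes\dots\otimes\lambda_N$ kills all terms with index $b\neq a$. Its value on the whole sum is $1$, a contradiction. ∎

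### 2.2 Decompositions indexed by a group

Let $G$ be finite. Call a family $(a_g)_{g\in G}$ of nonzero vectors *invariant* if its rank function satisfies $d_a(Sh)=d_a(S)$ for all $S\subset G$ and $h\in G$. Covering $G$ by the cosets of a subgroup $H$ gives
$$d_a(H)\ge\frac{|H|}{|G|}\,d_a(G).\tag{1}$$

**Lemma 2.4.** *Let $(a_g)$ and $(b_g)$ be invariant families such that*
$$r\,d_a(H)+d_b(H)\ge2|H|+r$$
*for every subgroup $H\ne\{e\}$. Then the tensors $a_g^{\otimes r}\otimes b_g$ satisfy (LP), and the tensors $a_g^{\otimes r}$ are linearly independent.*

*Proof.* The function $\delta(S)=r\,d_a(S)+d_b(S)-2|S|$ is submodular and equals $r-1$ on singletons. Condition (LP) says that $\delta(S)\ge r$ for $|S|\ge2$. If it fails, the minimum of $\delta$ over nonempty sets is at most $r-1$ and is attained by a set with at least two elements.

Choose a minimizer $H$ of largest size, translated so that $e\in H$. For $h\in H$, the minimizers $H$ and $Hh$ intersect. By submodularity their union is a minimizer, so $Hh=H$. Thus $H$ is a nontrivial subgroup with $\delta(H)<r$, a contradiction.

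A linear relation among the $a_g^{\otimes r}$ would let us rewrite $\sum_ga_g^{\otimes r}\otimes b_g$ with fewer terms, contrary to Theorem 2.1. ∎

## 3 Singular and band-limited networks

### 3.1 Definition of PGCNNs

Let $G$ be finite of order $n$. A *filter* is an element of the group algebra $\mathbb C[G]$, whose product is the convolution $*$. The *rank* of a filter $\theta_l$ is the rank of the matrix $(\theta_l(gh^{-1}))_{g,h}$.

For $\theta=(\theta_1,\dots,\theta_L)$, write $\theta'=(\theta_1,\dots,\theta_{L-1})$. The parametrizations of [HPL] are given by $\Phi_{\theta_1}=x*\theta_1$, $\varphi_{\theta_1}=\theta_1$ and
$$\Phi_\theta=(\Phi_{\theta'})^r*\theta_L,\qquad\varphi_\theta=\varphi_{\theta'}^{\otimes r}*\theta_L\in\mathbb C[G^{r^{L-1}}].$$
The first power is pointwise, and $G$ is embedded diagonally in its powers. The network $\Phi_\theta$ is the restriction of $x^{\otimes r^{L-1}}*\varphi_\theta$ to the diagonal, so $\Phi=\Lambda\circ\varphi$ with $\Lambda$ linear.

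**Definition 3.1.** For either map, a tuple $\theta$ is *regular* if the Jacobian at $\theta$ has rank $L(n-1)+1$. It is *identifiable* if every tuple with the same image is, up to rescaling each filter, of the form
$$(\theta_1*g_1,\ g_1^{-1}*\theta_2*g_2,\ \dots,\ g_{L-1}^{-1}*\theta_L),\qquad g_l\in G.$$

### 3.2 Band-limited PGCNNs

Now let $G$ be compact, possibly finite. Integrals are taken against the Haar probability measure.

**Definition 3.2.** A *band* is a space $A$ of continuous functions on $G$, of finite dimension $k\ge2$, that contains the constant $\mathbf 1$ and is stable under left translations, right translations and complex conjugation. We denote by $\mathcal M_A$ the set of networks $\Phi_\theta$ of depth $L$ with all filters in $A$.

By the Peter–Weyl theorem, $A=\mathbb C\mathbf 1\oplus A'$ with $A'=\bigoplus_\rho A_\rho$. Here $\rho$ runs through a finite set of nontrivial irreducible unitary representations, and $A_\rho$ is spanned by the matrix coefficients of $\rho$. We write elements of $A$ as
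$$y=s+z,\qquad s=\textstyle\int y,\qquad z\in A'.$$

Let $\pi$ be the orthogonal projection onto $A$. The *truncated activation* is
$$f:A\to A,\qquad f(y)=\pi(y^r).$$
It satisfies $f(\mathbf 1)=\mathbf 1$ and $Df(\mathbf 1)=r\cdot\mathrm{id}$.

Right convolutions by elements of $A$ are exactly the endomorphisms of $A$ that commute with left translations. Let $U$ be the group of those that are invertible and fix $\mathbf 1$. Then $U\cong\prod_\rho\mathrm{GL}_{\dim\rho}$, acting by right multiplication on the Fourier coefficients $\hat z(\rho)=\int z\bar\rho$. Its Lie algebra $\mathfrak u$ has dimension $k-1$. The closure of $U$ contains the projection $\pi_0:s+z\mapsto s$.

General filters in $A$ can be rescaled to lie in $U$. For $\theta=(u_1,\dots,u_L)\in U^L$, put
$$F_1=u_1,\qquad F_{l+1}=u_{l+1}\circ f\circ F_l .$$
The network is $F_L\circ\pi$, and we identify $\Phi_\theta$ with $F_L$. Each $F_l$ fixes $\mathbf 1$ and has invertible derivative there. Since $\Phi_\theta(\mathbf 1)=\mathbf 1$ fixes the overall scale,
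$$\dim\mathcal M_A=1+\dim\Phi(U^L).$$
Since $F_L:A\to A$ is dominant, any filters in $A$ that realize it are invertible on $A$. So it suffices to study fibers inside $U^L$.

**Definition 3.3.** The *symmetry group of the band* is $\Gamma=\{w\in U:f\circ w=w\circ f\}$. Its Lie algebra is $\mathfrak g$.

The group $\Gamma$ contains the right translations. The group $\Gamma^{L-1}$ acts on $U^L$, preserving $\Phi$, by
$$u_l\mapsto\gamma_lu_l\gamma_{l-1}^{-1},\qquad\gamma_0=\gamma_L=\mathrm{id}.$$
This action multiplies $u_l\cdots u_1$ on the left by $\gamma_l$, so it is free and has closed orbits.

## 4 Main results on singular filters

### 4.1 The rank threshold

**Theorem 4.1.** *Let $G$ have order $n$, and let every filter of $\theta$ have rank greater than $\kappa(n,r)$. Then $\theta$ is identifiable and regular for $\varphi$. If $L=2$, the same holds for $\Phi$.*

*Proof.* We prove three statements by induction on $L$:

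- (i) The vectors $\varphi_\theta*h$, for $h\in G$, span a space of dimension $\operatorname{rank}\theta_L$.
- (ii) The tuple $\theta$ is identifiable.
- (iii) If $\dot\varphi_\theta\in\mathbb C\varphi_\theta$, then $\dot\theta_l\in\mathbb C\theta_l$ for all $l$.

They are clear for $L=1$. For $L\geq 2$, put $a_g=\varphi_{\theta'}*g$ and $b_g=g^{-1}*\theta_L$. Then
$$\varphi_\theta*h=\sum_g\theta_L(gh^{-1})\,a_g^{\otimes r},\qquad\sum_h(\varphi_\theta*h)\otimes h^{-1}=\sum_ga_g^{\otimes r}\otimes b_g.\tag{2}$$
Both families are invariant. We have $d_b(G)=\operatorname{rank}\theta_L$ and, by induction, $d_a(G)=\operatorname{rank}\theta_{L-1}$.

Let $H$ be a subgroup of order $m\ge2$. By (1), the integers $d_a(H)$ and $d_b(H)$ exceed $\lfloor(2m+r-1)/(r+1)\rfloor$. So they are at least $(2m+r)/(r+1)$, and Lemma 2.4 applies. The independence of the $a_g^{\otimes r}$ and the first identity in (2) give (i).

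Suppose that $\varphi_\psi=\varphi_\theta$. The second identity in (2) and Theorem 2.1 give
$$\varphi_{\psi'}^{\otimes r}\otimes\psi_L=a_g^{\otimes r}\otimes b_g$$
for some $g$. Thus $\psi_L$ is proportional to $g^{-1}*\theta_L$, and $\varphi_{\psi'}$ is proportional to the image of $(\theta_1,\dots,\theta_{L-1}*g)$. Induction gives (ii).

For (iii), subtract a multiple of $\theta_L$ from $\dot\theta_L$ so that $\dot\varphi_\theta=0$. Differentiating (2) and applying Lemma 2.3 gives $\dot\theta_L\in\mathbb C\theta_L$ and $\dot\varphi_{\theta'}\in\mathbb C\varphi_{\theta'}$. Induction gives (iii).

The kernel of the Jacobian is therefore $\{(t_l\theta_l)_l:\sum_lr^{L-l}t_l=0\}$. It has dimension $L-1$, so $\theta$ is regular. Finally, for $L=2$ the map $\varphi$ takes values in symmetric tensors, on which $\Lambda$ is injective. ∎

The next theorem is the matching lower bound.

**Theorem 4.2.** *Suppose that $G$ has order $n$ and contains an element of order $m\ge2$. Put $d=\lfloor(2m+r-1)/(r+1)\rfloor$. For every $L$ there are filters $\theta_1,\dots,\theta_L$, each of rank $nd/m$, that are neither identifiable nor regular for either $\varphi$ or $\Phi$. In particular, for $G=\mathbb Z_n$ this happens at rank $\kappa(n,r)$.*

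*Proof.* Let $c\in G$ have order $m$, let $\omega$ be a primitive $m$th root of unity, and put
$$\varepsilon_j=\frac1m\sum_{i=0}^{m-1}\omega^{-ij}c^i\qquad(j\in\mathbb Z).$$
Distinct residues $j$ modulo $m$ give orthogonal idempotents of rank $n/m$. Since $\varepsilon_j*c=\omega^j\varepsilon_j$,
$$(\varepsilon_{j_1}\otimes\dots\otimes\varepsilon_{j_r})*\varepsilon_j=0\quad\text{unless}\quad j_1+\dots+j_r\equiv j\pmod m.\tag{3}$$
Note that $1\le d<m$. Note also that $\varphi_\theta$ depends on two consecutive filters only through $\theta_l^{\otimes r}*\theta_{l+1}$.

If $d=1$, take $\theta_l=\varepsilon_0$ for all $l$. By (3), replacing $\theta_2$ by $\varepsilon_0+t\varepsilon_1$ does not change $\varphi_\theta$.

If $d\ge2$, define integer intervals $I_l=\{\alpha_l,\dots,\alpha_l+d-1\}$ by
$$\alpha_1=0,\qquad\alpha_{l+1}=r\alpha_l+\lfloor(r-1)(d-1)/2\rfloor .$$
For $j_1,\dots,j_r\in I_l$ and $j\in I_{l+1}$,
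$$|j_1+\dots+j_r-j|\le\lceil(r+1)(d-1)/2\rceil\le m-1.$$
So the congruence in (3) forces an equality of integers; there is no aliasing. Put
$$\theta_l(t)=\sum_{j\in I_l}(t_l/t_{l-1})^j\varepsilon_j,\qquad t_0=t_L=1,\qquad t_1,\dots,t_{L-1}\in\mathbb C^* .$$
These filters have rank $nd/m$. The product $\theta_l(t)^{\otimes r}*\theta_{l+1}(t)$ does not depend on $t_l$, so $\varphi_{\theta(t)}$ is constant. On the other hand, the ratio of consecutive coefficients of $\theta_l(t)$ is $t_l/t_{l-1}$.

In both cases the fiber of $\varphi$ contains a curve that is not tangent to the rescalings. The same curve lies in the fiber of $\Phi=\Lambda\circ\varphi$. ∎

**Remark 4.3.** For $n\ge5$ we have $\kappa(n,r)<n-1$. All tuples of filters of rank $n-1$ are then regular for $\varphi$, and for $\Phi$ at depth two. So the loss of rank observed in [HPL, §5] does not occur in general. For $r=2$ and $n\le4$, by contrast, $\kappa(n,2)=n-1$.

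### 4.2 Dimension of $\mathcal M_A$

**Theorem 4.4.** *For every band $A$ over a compact group,*
$$\dim\mathcal M_A=L(k-1)+1-(L-1)\dim\Gamma .$$
*At a general $\theta\in U^L$, the kernel of the Jacobian of $\Phi$ is the tangent space to the orbit of $\Gamma^{L-1}$.*

The method is to turn tangent vectors of the neuromanifold into rational vector fields on $A$, and to tell the layers apart by their poles.

For a dominant map $F:A\to A$ and a rational vector field $\eta$, put $F^*\eta=(DF)^{-1}(\eta\circ F)$. We regard elements of $\mathfrak u$ as linear vector fields, so that $\mathfrak g=\{\xi\in\mathfrak u:f^*\xi=\xi\}$. For a perturbation $\dot u_l=u_l\xi_l$, the chain rule gives
$$\dot\Phi_\theta=DF_L\cdot\Bigl(\xi_1+\sum_{l=1}^{L-1}F_l^*f^*\xi_{l+1}\Bigr).\tag{4}$$
Let $\mathfrak t_l(\theta)$ be the space of vector fields in the parentheses with $\xi_i=0$ for $i>l$. It contains $F_l^*\mathfrak u$, and its elements have poles only on $\{\det DF_l=0\}$.

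Call a homogeneous polynomial *normalized* if it takes the value $1$ at $\mathbf 1$. The polynomial $J=\det(Df/r)$ is normalized, and we normalize all its factors.

The proof rests on the following proposition.

**Proposition 4.5.** *If $\xi\in\mathfrak u\setminus\mathfrak g$, then $f^*\xi$ has a pole along an irreducible factor $p\ne s$ of $J$.*

*Proof.* See Appendix A. ∎

**Lemma 4.6.** *Let $p\ne s$ be an irreducible factor of $J$. For general $\theta$ and every $l$, the polynomial $p\circ F_l$ has an irreducible factor that does not divide $\det DF_l$.*

*Proof.* Write $F_l=u\circ Q$ with $u=u_l$, and fix the dominant map $Q$. There are finitely many normalized polynomials of a given degree whose irreducible factors all divide $\det DQ$. If $p\circ u\circ Q$ were one of them for a Zariski dense set of $u$, it would be independent of $u$. Then $p\circ u=p$ for all $u$. Letting $u\to\pi_0$ shows that $p$ is a power of $s$, a contradiction. ∎

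*Proof of Theorem 4.4.* Consider the surjection
$$\mathfrak u\to\mathfrak t_{l+1}(\theta)/\mathfrak t_l(\theta),\qquad\xi\mapsto F_l^*f^*\xi.$$
Its kernel contains $\mathfrak g$, since $F_l^*\mathfrak u\subset\mathfrak t_l(\theta)$.

Let $\xi\notin\mathfrak g$, and take $p$ from Proposition 4.5. By Lemma 4.6, there is a zero of $p\circ F_l$ at which $F_l$ is a local isomorphism. The field $F_l^*f^*\xi$ has a pole there, and no element of $\mathfrak t_l(\theta)$ does. So the kernel is exactly $\mathfrak g$.

Consequently $\dim\mathfrak t_L(\theta)=L(k-1)-(L-1)\dim\Gamma$. By (4), this is the general rank of the Jacobian on $U^L$. Its kernel contains the tangent space to the orbit and has the same dimension. ∎

### 4.3 General fiber of $\Phi$ on a band

**Theorem 4.7.** *Assume one of the following:*

- *(a) $G$ is abelian;*
- *(b) $r=2$;*
- *(c) $G$ is finite and $2k\ge n+3$.*

*Then the fiber of $\Phi$ through a general $\theta\in U^L$ is a single orbit of $\Gamma^{L-1}$.*

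We need two propositions, both under the assumptions of the theorem. They are proved in Appendix B.

**Proposition 4.8.** *There is a dense Zariski open set $\Omega\subset U^L$ such that $\mathfrak t_2(\theta)=\mathfrak t_2(\psi)$ whenever $\theta,\psi\in\Omega$ and $\Phi_\theta=\Phi_\psi$.*

**Proposition 4.9.** *Let $\tau:(A,\mathbf 1)\to(A,\mathbf 1)$ be a holomorphic germ. Suppose that $\tau\circ u_2\circ f\circ u_1$ is a homogeneous polynomial map of degree $r$ for all $(u_1,u_2)$ in a nonempty Euclidean open subset of $U^2$. Then $\tau$ is linear.*

*Proof of Theorem 4.7.* We use induction on $L$, the case $L=1$ being trivial. Shrink $\Omega$ so that, at each of its points:

- the kernel of the Jacobian is as in Theorem 4.4;
- $\Phi$ is a submersion to the smooth locus of $\overline{\Phi(U^L)}$;
- the conclusion for depth $L-1$ holds at $(u_2,\dots,u_L)$.

By the fiber dimension theorem, $\Omega$ meets a general fiber in a dense subset. Since orbits are closed, it suffices to show that points $\theta=(u_l)$ and $\psi=(v_l)$ of $\Omega$ with the same image lie in one orbit.

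Vary $u_1,u_2$ in a small connected neighborhood, keeping the other filters fixed, and call the resulting tuple $\tilde\theta$. A local holomorphic section of $\Phi$ through $\psi$ gives $\tilde\psi=(\tilde v_l)$ with $\Phi_{\tilde\psi}=\Phi_{\tilde\theta}$.

By Proposition 4.8 and Theorem 4.4, every derivative of $\tilde\psi$ is the sum of a perturbation of the first two filters and a vector tangent to the orbit. Hence the cosets $\tilde v_L\cdots\tilde v_l\,\Gamma\in U/\Gamma$ are constant for $l\ge3$. After acting on each $\tilde\psi$ by an element of $\Gamma^{L-1}$, we may assume that $\tilde v_l=v_l$ for $l\ge3$.

Let $P=u_L\circ f\circ\dots\circ u_3\circ f$, and define $P'$ in the same way from $\psi$. Both are the identity if $L=2$. They are locally invertible at $\mathbf 1$, and the fixed germ $\tau=P'^{-1}\circ P$ satisfies
$$\tau\circ\tilde u_2\circ f\circ\tilde u_1=\tilde v_2\circ f\circ\tilde v_1 .$$
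By Proposition 4.9, $\tau$ is linear. So $w=v_1u_1^{-1}$ satisfies $f\circ w=w'\circ f$ for some linear $w'$. Differentiating at $\mathbf 1$ gives $w'=w$, that is, $w\in\Gamma$.

Acting once more, we may assume that $v_1=u_1$. Since $f\circ u_1$ is dominant, the remaining networks of depth $L-1$ agree, and induction applies. ∎

### 4.4 The threshold for bands

**Theorem 4.10.** *Let $G$ have order $n$, and let $A$ be a band of dimension $k>3n/(r+2)$. Then $\Gamma$ consists of the right translations. Consequently*
$$\dim\mathcal M_A=L(k-1)+1,$$
*and under (a), (b) or (c) the general fiber consists of rescalings and translations.*

*For every $r$ and every multiple $n$ of $r+2$, there is an abelian group of order $n$ with a band of dimension $k=3n/(r+2)$ for which $\dim\mathcal M_A\le L(k-1)+1-(L-1)$.*

*Proof.* Dividing $G$ by the kernel of its action on $A$ preserves $f$, $U$ and the inequality. So we may assume that $A$ separates the points of $G$.

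Let $a_g\in A^*$ be evaluation at $g$, and define $b_g\in A$ by $\int b_gy=y(g)$ for $y\in A$. As a tensor,
$$f=\frac1n\sum_ga_g^{\otimes r}\otimes b_g .$$
Both families are invariant, with rank function $d(S)=\dim A|_S$. We verify that $(r+1)d(H)\ge2|H|+r$ for each subgroup $H\ne\{e\}$.

Since $A$ separates points, $d(H)\ge2$. If $d(H)=2$, then $A|_H$ is spanned by $\mathbf 1$ and a faithful real character. So $|H|=2$, and the inequality holds. If $d(H)\ge3$, then (1) gives
$$2|H|<\tfrac23(r+2)\,d(H)\le(r+1)\,d(H)-r+1,$$
and the inequality follows because both ends are integers.

Let $w\in\Gamma$. Apply Lemma 2.4 and Theorem 2.1 to $f=w^{-1}\circ f\circ w$. They show that $a_e\circ w$ is proportional to some $a_g$, and evaluating at $\mathbf 1$ shows equality. Since $w$ commutes with left translations, $(wy)(h)=y(hg)$ for all $h$.

For the last assertion, take $G=\mathbb Z_{r+2}\times G'$ with $G'$ abelian, and a faithful character $\chi$ of the first factor. Let
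$$A=\langle\chi^{-1},\mathbf 1,\chi\rangle\otimes\mathbb C[G'].$$
For exponents in $\{-1,0,1\}$ we have $|j_1+\dots+j_r-j|<r+2$. So multiplying the summand of $\chi^j$ by $t^j$ commutes with $f$ for all $t\in\mathbb C^*$. Hence $\dim\Gamma\ge1$, and Theorem 4.4 applies. ∎

**Example 4.11.** Stability under conjugation cannot be dropped from Theorem 4.4. Let $G=\mathbb Z_{27}$ and $r=2$. Let $A$ be spanned by the characters $\chi^j$ with $j\in\{0,1,2,4,5,8,16\}$, where $\chi$ is faithful. Then $f$ preserves the hyperplane $s=1$. On it, $f$ sends $(z_1,z_2,z_4,z_8,z_{16},z_5)$ to
$$\bigl(2z_1,\ 2z_2+z_1^2,\ 2z_4+z_2^2,\ 2z_8+z_4^2,\ 2z_{16}+z_8^2,\ 2z_5+2z_1z_4+z_{16}^2\bigr).$$
A diagonal map $w$ commutes with $f$ exactly when $w_j=w_1^j$ for all $j$ and $w_1^{27}=1$. So $\Gamma=\mathbb Z_{27}$, and the general fiber at depth two consists of rescalings and translations.

Now give the six variables the weights $1,2,4,8,16,32$, in the displayed order. Each component of $f$ has weighted degree at most the weight of its variable, and this property is preserved under composition. Hence, on $s=1$, the maps $F_L$ of all depths lie in one finite-dimensional space. So $\dim\mathcal M_A$ is bounded independently of $L$.

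## 5 Conclusion and Outlook

The dimension and identifiability theorems of [HPL] survive the loss of a fixed fraction of the rank in every layer. In both settings considered here, the extremal obstruction comes from a cyclic subgroup on which the activation produces no aliasing.

Two questions remain. The first is whether Theorem 4.1 holds for $\Phi$ at depth $L\ge3$; Theorem 4.2 shows that the threshold there cannot be smaller. The second is whether Theorem 4.7 holds for all bands. Its assumptions are used only in Lemma B.1, so it would suffice to prove that lemma in general.

## A Proof of Proposition 4.5

**Notation.** Transposes are taken with respect to the bilinear form $(y,y')=\int yy'$. This form is positive definite on real functions, and $U$ and $\mathfrak u$ are closed under transposition. Put
$$\mathfrak k_j=\Bigl\{\xi\in\mathfrak u:\int z^j\,\xi z=0\text{ for all }z\in A'\Bigr\}.$$

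**Lemma A.1.** *The space $\mathfrak k_j$ is closed under transposition.*

*Proof.* It is the Lie algebra of the stabilizer $K\subset U$ of the form $\int z^{j+1}$. Let $\Pi$ be the averaging projection of $A'^{\otimes(j+1)}$ onto the tensors fixed by simultaneous right translations:
$$\Pi(z_0\otimes\dots\otimes z_j)(g_0,\dots,g_j)=\int\prod_iz_i(g_ig)\,dg.$$
Since $U$ commutes with left translations, polarization shows that $u\in K$ if and only if $\Pi u^{\otimes(j+1)}=\Pi$.

The group $K$ contains the right translations. The space $A'$ is a direct sum of $U$-stable subspaces that are irreducible under right translations. So $K$ has a faithful completely reducible representation and is reductive.

Hence $\ker\Pi$ has a $K$-stable complement, on which $K$ acts trivially. This complement is fixed by right translations, so it is the image of $\Pi$. Thus $u^{\otimes(j+1)}\Pi=\Pi$ for $u\in K$. Since $\Pi^T=\Pi$, transposing gives $u^T\in K$. ∎

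*Proof of Proposition 4.5.* The poles of $\zeta=f^*\xi$ lie on $\{J=0\}$. We assume that $\zeta$ has no poles on $\{s\ne0\}$ and show that $\xi\in\mathfrak g$. Both conditions are linear and stable under complex conjugation, so we may assume that $\xi$ preserves real functions.

By homogeneity, $\zeta$ is a finite sum $\sum_{i\ge0}s^{1-i}\zeta_i(z)$, where $\zeta_i:A'\to A$ is a real homogeneous polynomial map of degree $i$. It satisfies
$$r\,\pi(y^{r-1}\zeta)=\xi\,\pi(y^r).\tag{5}$$
The terms of degree $0$ and $1$ in $z$ give $\zeta_0=0$ and $\zeta_1=\xi z$.

**The order of the pole.** Evaluation at any point of $G$ is a nonzero functional on $A'$. By Fubini's theorem, almost every real $z\in A'$ is therefore nonzero almost everywhere on $G$.

Suppose that the largest index with $\zeta_i\ne0$ is $i\ge2$. The coefficient of $s^{1-i}$ in (5) gives
$$\pi(z^{r-1}\zeta_i)=0.\tag{6}$$
If $r$ is odd, pairing with $\zeta_i$ gives $\int z^{r-1}\zeta_i^2=0$. Taking $z$ real forces $\zeta_i=0$. So for odd $r$ we have $\zeta=\xi$, and $\xi\in\mathfrak g$.

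From now on let $r$ be even. If $i\ge3$, the coefficient of $s^{2-i}$ gives
$$\pi\bigl((r-1)z^{r-2}\zeta_i+z^{r-1}\zeta_{i-1}\bigr)=0.$$
Pairing with $\zeta_i$ and using (6) gives $\int z^{r-2}\zeta_i^2=0$, which again forces $\zeta_i=0$. Hence
$$\zeta=\xi z+q(z)/s,\qquad q=\zeta_2,\qquad\pi(z^{r-1}q)=0.$$

**Eliminating $q$.** Pairing (5) with $\mathbf 1$ and with $y$ gives
$$\int y^{r-1}\zeta=0,\qquad r\int y^r\zeta=\int y^r\,\xi^Tz.$$
Put $\alpha_j=\int z^j\xi z$, $\beta_j=\int z^j\xi^Tz$ and $\nu_j=\int z^{j-1}q$. For $1\le j\le r$, the terms of degree $j+1$ in $z$ read
$$(r-j)\alpha_j+j\nu_j=0,\qquad r\Bigl(\alpha_j+\frac{j}{r-j+1}\nu_j\Bigr)=\beta_j.$$
Thus $r\alpha_j=(r-j+1)\beta_j$, which says that
$$r\xi-(r-j+1)\xi^T\in\mathfrak k_j.$$
By Lemma A.1, the transpose of this element also lies in $\mathfrak k_j$. For $j\ge2$ we have $r^2\ne(r-j+1)^2$, so
$$\xi,\ \xi^T\in\mathfrak k_j\qquad(2\le j\le r).$$

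**The symmetric part.** Let $\sigma=(\xi+\xi^T)/2$. Let $z\in A'$ be a real eigenvector of $\sigma$, with eigenvalue $\lambda$. We show that $\lambda=0$.

If $r\ge4$, then $\sigma\in\mathfrak k_3$ gives $\lambda\int z^4=0$.

If $r=2$, write $\pi(z^2)=c+a$, with $c=\int z^2>0$ and $a\in A'$ real. Differentiating $\int z^2\eta z=0$ in the direction $a$ gives
$$2\int az\,\eta z=-(a,\eta a)\qquad(\eta\in\mathfrak k_2).\tag{7}$$
The quadratic part of (5) is $2q+2\pi(z\,\xi z)=\xi a$. Pair it with $c+a$. Using $\int z^2q=0$ and (7) for $\eta=\xi$, we get $\lambda c^2=(a,\xi a)=(a,\sigma a)$. By (7) for $\eta=\sigma$, this equals $-2\lambda(a,a)$. So $\lambda\bigl(c^2+2(a,a)\bigr)=0$, and $\lambda=0$.

It follows that $\xi^T=-\xi$, so $\alpha_j=0$ for all $0\le j\le r$. Therefore $\int y^r\xi y=0$ on $A$. Taking the gradient gives $r\,\pi(y^{r-1}\xi y)=\xi\,\pi(y^r)$, that is, $\xi\in\mathfrak g$. ∎

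## B Proof of Propositions 4.8 and 4.9

**Notation.** Throughout this appendix we assume (a), (b) or (c) of Theorem 4.7. Put
$$f_0(y)=\int y^r,\qquad\Delta(y)=\prod_\rho\det\hat y(\rho),\qquad Z=\{s=\Delta=0\}.$$
The set $Z$ has codimension two in $A$, and $A'\setminus Z$ is a single $U$-orbit. Let $J_{\rm red}$ be the normalized squarefree part of $J$.

We first prove three lemmas.

**Lemma B.1.** *The polynomials $f_0$ and $\Delta\circ f$ are coprime.*

*Proof.* The coefficient of $s^r$ in $f_0$ is $1$. So every nonconstant factor of $f_0$ involves $s$, and still does after restriction to a subspace containing $\mathbf 1$.

**Representations of dimension one.** Let $\rho=\chi$ be a nontrivial character. Put
$$y=s+a\chi+b\bar\chi,\qquad\phi(s,a,b)=\int y^{r+1}.$$
Since $\chi\bar\chi=1$, we have $\phi_{ss}=\phi_{ab}$. A common factor of $f_0$ and $\int y^r\bar\chi$ would give an irreducible common factor $E(s,a,b)$ of $\phi_s$ and $\phi_b$, monic in $s$.

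On the surface $E=0$ we have $d\phi=\phi_a\,da$ and $(r+1)\phi=a\phi_a$. So $\phi/a^{r+1}$ is a constant $c$ there. The nonzero polynomial $\phi-ca^{r+1}$ vanishes on $E=0$ together with its derivative in $s$. Hence it equals $E^\mu E'$ with $\mu\ge2$ and $E\nmid E'$.

Applying $\partial_s^2-\partial_a\partial_b$ and reducing modulo $E^{\mu-1}$ shows that $E$ divides $E_s^2-E_aE_b$. So every tangent line of the plane curve $E=0$ is tangent to the conic $s^2=4ab$. By biduality, the curve is this conic or one of its tangent lines $s=\omega a+\omega^{-1}b$.

In the first case $\int(2+\chi+\bar\chi)^r=0$, which is false. In the second case $y=(\chi+\omega)(a+\omega^{-1}b\bar\chi)$ on the line, so
$$\int(\chi+\omega)^r\bar\chi^j=0\qquad(0\le j\le r).$$
This gives $\int|\chi+\omega|^{2r}=0$, which is also false. This settles (a), and also (b) when $k=2$.

**Irreducibility of $f_0$.** In case (b) with $k\ge3$, the polynomial $f_0$ is a nondegenerate quadric, hence irreducible.

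In case (c), suppose that $f_0=E_1E_2$ with nonconstant factors. Then the gradient $r\pi(y^{r-1})$ vanishes on $\{E_1=E_2=0\}$, which has dimension at least $k-2$. The map $y\mapsto y^{r-1}$ has finite fibers and sends this set into $\ker\pi$. So $k-2\le n-k$, contrary to (c).

**Conclusion for irreducible $f_0$.** Suppose that $f_0$ divides $\det\widehat{f(y)}(\rho)$. Put $z=\operatorname{tr}\rho+\operatorname{tr}\bar\rho$, $y=s+z$ and $\phi(s)=\int y^{r+1}$.

The function $y^r$ is a class function and is invariant under inversion. So its Fourier coefficient at $\rho$ is a scalar matrix, equal to a fixed nonzero multiple of $\int y^rz$. Since $\phi=s\int y^r+\int y^rz$, every root of $\phi'$ is a root of $\phi$. Counting multiplicities shows that $\phi$ has only one distinct root. This is impossible, because
$$\phi=s^{r+1}+\tbinom{r+1}2\Bigl(\int z^2\Bigr)s^{r-1}+\cdots\quad\text{with}\quad\int z^2>0.\qquad∎$$

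**Lemma B.2.** *Let $p\ne s$ be an irreducible factor of $J$. For general $\theta$ and every $l$, the polynomials $p\circ F_l$ and $\det DF_l$ are coprime.*

*Proof.* Call a dominant polynomial map $Q:A\to A$ *good* if $Q^{-1}(Z)$ has codimension at least two. Let $Q$ be good, and let $W$ be a closed algebraic cone containing neither $\mathbf 1$ nor $A'$. We claim that, for general $u\in U$, the set $(u\circ Q)^{-1}(W)$ contains no component of $\{\det DQ=0\}$.

Indeed, each component contains a point $x$ with $Q(x)\notin Z$. The closure of $U\cdot Q(x)$ contains either a nonzero multiple of $\mathbf 1$ or all of $A'$. So $uQ(x)\notin W$ for general $u$.

Apply the claim to $W=f^{-1}(Z)$, which has codimension two by Lemma B.1 and does not contain $\mathbf 1$. A hypersurface in $(u\circ Q)^{-1}(W)$ would be contracted by $Q$, and hence lie in $\{\det DQ=0\}$. So $f\circ u\circ Q$ is good for general $u$.

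The identity is good, so by induction $F_l=u_l\circ Q$ with $Q$ good. Now apply the claim to $W=\{p=0\}$. ∎

For the next lemma we use the Kempf–Ness theorem [KN] in the following form. Let a complex algebraic group of linear maps of a Hermitian space be closed under adjoints. If $\langle\xi v,v\rangle=0$ for all $\xi$ in its Lie algebra, then the orbit of $v$ is closed.

**Lemma B.3.** *Let $p$ be a factor of $J_{\rm red}$ of degree at least two, and let $2\le l<L$. For general $\theta$, there is no $w\in U$ such that $p\circ F_l$ divides $J_{\rm red}\circ w$ and $J_{\rm red}\circ w$ divides $\det DF_L$.*

*Proof.* **A closed orbit.** Call the spaces $B=A_\rho+A_{\bar\rho}$ *blocks*. Let $U_1\subset U$ be the subgroup with determinant one on every block. It is closed under adjoints for the $L^2$ product on $A$, which induces a Hermitian product on forms of each degree.

The form $J_{\rm red}$ is fixed by right translations. So the functional $\mu(\xi)=\langle\xi\cdot J_{\rm red},J_{\rm red}\rangle$ on $\mathfrak u$ is invariant under conjugation by them. By Schur's lemma,
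$$\mu(\xi)=\sum_\rho\mu_\rho\operatorname{tr}(\xi|_{A_\rho}).$$
Evaluating at the Hermitian projection onto $A_\rho$ shows that $\mu_\rho$ is real. Complex conjugation fixes $J_{\rm red}$ and exchanges $A_\rho$ with $A_{\bar\rho}$, so $\mu_\rho=\mu_{\bar\rho}$. Thus $\mu$ vanishes on the Lie algebra of $U_1$, and the $U_1$-orbit of $J_{\rm red}$ is closed.

**A degeneration.** Suppose that the lemma fails. There are finitely many normalized factors of $J_{\rm red}$. So for one of them, say $p'$, and for all $\theta$ in a dense constructible set, some $w\in U$ satisfies
$$p\circ F_l=p'\circ w,\qquad J_{\rm red}\circ w\ \Big|\ \prod_{i<L}J\circ F_i .$$
Here the product is the normalization of $\det DF_L$.

This set of $\theta$ is dense in the Euclidean topology. Choose a sequence in it with $u_1\to\mathrm{id}$ and $u_i\to\pi_0$ for $i\ge2$. Then $F_i\to f_0^{r^{i-2}}\mathbf 1$ for $i\ge2$. So the product converges, and
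$$p'\circ w\to f_0^N,\qquad N=r^{l-2}\deg p\ge2.$$

For forms of fixed degrees we have $\|E_1\|\,\|E_2\|\le C\|E_1E_2\|$, and normalized forms have norm bounded below. So normalized factors of a convergent sequence of normalized forms are bounded. Passing to a subsequence, $J_{\rm red}\circ w$ converges to a normalized form $J_\infty$ divisible by $f_0^2$.

Let $q$ be the quadratic Taylor term of $\log p'(\mathbf 1+z)$. Then
$$q\circ w\to N\tbinom r2\int z^2.$$
The limit is nondegenerate on each block $B$, so $\det(w|_B)^2$ has a finite nonzero limit.

After passing to a further subsequence, we can therefore write $w=hh'$, where $h\in U_1$, and $h'$ is scalar on each block and converges in $U$. Then $J_{\rm red}\circ h$ converges, and its limit lies in the closed orbit. Hence $J_\infty$ is obtained from $J_{\rm red}$ by an invertible linear substitution. It is thus squarefree, a contradiction. ∎

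*Proof of Proposition 4.8.* Choose $\Omega$ so that Lemmas B.2 and B.3 hold on it for all $p$ and $l$, and so that $\Phi$ is a submersion from $\Omega$ to the smooth locus of $\overline{\Phi(U^L)}$. Let $\theta$ and $\psi=(v_l)$ be points of $\Omega$ with the same image. The two Jacobians then have the same image, so (4) gives $\mathfrak t_L(\theta)=\mathfrak t_L(\psi)$.

Suppose that $\eta\in\mathfrak t_2(\psi)\setminus\mathfrak t_2(\theta)$. For some $2\le l<L$ and some $\xi\notin\mathfrak g$,
$$\eta\in F_l^*f^*\xi+\mathfrak t_l(\theta).$$
Let $p$ be the product of the distinct irreducible factors of $J$, other than $s$, along which $f^*\xi$ has a pole. By Proposition 4.5, $p$ is nonconstant. It is invariant under left translations, and $s$ is the only normalized invariant linear form. So $\deg p\ge2$.

By Lemma B.2, the map $F_l$ is a local isomorphism at a general point of each component of $\{p\circ F_l=0\}$. Hence $p\circ F_l$ is squarefree, and $\eta$ has a pole along each of these components.

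Elements of $\mathfrak t_2(\psi)$ have poles only on $\{J\circ v_1=0\}$. So $p\circ F_l$ divides $J_{\rm red}\circ v_1$. By the chain rule for $\psi$, the latter divides $\det D\Phi_\psi=\det DF_L$. This contradicts Lemma B.3.

Thus $\mathfrak t_2(\psi)\subset\mathfrak t_2(\theta)$, and equality follows by symmetry. ∎

*Proof of Proposition 4.9.* The germ $\tau$ is the composite of a homogeneous map of degree $r$ with the local inverse of another. So it is homogeneous of degree one near $\mathbf 1$.

For a polynomial map $F$ fixing $\mathbf 1$, the Taylor coefficients of $\tau\circ F$ at $\mathbf 1$ are polynomials in the coefficients of $F$. The hypothesis is a system of linear equations in these Taylor coefficients. It therefore holds for all $F$ in the Zariski closure of $\{u_2\circ f\circ u_1:u_1,u_2\in U\}$.

Define $\lambda_t\in U$ by $\lambda_t(s+z)=s+tz$. The closure contains
$$\lim_{t\to0}\lambda_{rt}^{-1}\circ f\circ\lambda_t:\ y\mapsto s^{r-1}y.$$
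Hence $s^{r-1}\tau(y)$ is polynomial. Write $\tau=s^{-m}\tilde\tau$, with $\tilde\tau$ polynomial and $m\ge0$ minimal.

Suppose that $m>0$. Then $\tilde\tau\circ u\circ f$ vanishes on $\{f_0=0\}$ for every $u\in U$. By Lemma B.1, there is a point $y$ with $f_0(y)=0$ and $f(y)\notin Z$. The orbit $U\cdot f(y)$ is dense in $A'$, so $s$ divides $\tilde\tau$. This contradicts minimality.

So $\tau$ is polynomial and homogeneous of degree one, that is, linear. ∎
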